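\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathbb{I}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{rem}[thm]{Remark}

\title{An Elementary Proof of Symmetry Reduction for Quantum Rate-Distortion with Entanglement Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Saunderson and Fawzi proved that the entanglement-assisted quantum rate-distortion problem with entanglement fidelity distortion, in Lagrangian form, has a solution in an explicit subspace of dimension $2n^2-n$ for every $n$-dimensional input state. Their proof uses group averaging, character theory, and the joint convexity of quantum relative entropy. We give a short, self-contained proof of the same theorem which uses none of these. Because the fidelity term has rank one, the Lie product formula reduces the theorem to concavity of the scalar function $x\mapsto x^s$ for $0<s\leq1$. The same argument gives their explicit rate-distortion function for the maximally mixed input.
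\end{abstract}

\section{Introduction}

Lossy compression of a quantum source trades the rate of communication against the quality of the reconstruction. When entanglement is shared in advance, the best trade-off is found by minimizing a quantum mutual information~\cite{DHW,WDHW}. Let the source be a density matrix $\rho=\sum_{i=1}^n\lambda_iv_iv_i^\dag$ with purification $\psi=\sum_i\sqrt{\lambda_i}\,v_i\otimes v_i$. For the entanglement fidelity distortion $\Delta=\I-\psi\psi^\dag$ and a multiplier $\kappa\geq0$, the problem is
\begin{equation}\label{qrd}
  \min_{\sigma\succeq0}\,\{\,I(\sigma)+\kappa\tr[\Delta\sigma] : \tr_B(\sigma)=\rho\,\}, \tag{QRD}
\end{equation}
where $\sigma$ is a joint state of an output system $B$ and a reference system $R$, and $I(\sigma)$ is its mutual information.

The variable $\sigma$ has $n^4$ real coordinates. The main theorem of He, Saunderson and Fawzi~\cite[Theorem 4.13]{HSF} says that some solution lies in the subspace
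\begin{equation}\label{V}
  \mathcal V=\biggl\{\sum_{i\neq j}\alpha_{ij}\,v_iv_i^\dag\otimes v_jv_j^\dag+\sum_{i,j}\beta_{ij}\,v_iv_j^\dag\otimes v_iv_j^\dag : \alpha_{ij}\in\mathbb R,\ \beta=\beta^\dag\biggr\},
\end{equation}
which has only $2n^2-n$. This is what makes their computations on nine qubits possible. They prove it by averaging a solution over a group of diagonal unitaries, and they identify the fixed points of the group by computing with characters. To know that averaging preserves optimality, they need the joint convexity of quantum relative entropy, a form of Lieb's concavity theorem~\cite{Lieb}.

In this paper, we show that neither the group nor the convexity is needed. Given a feasible state with invertible output marginal, we erase the off-diagonal entries of that marginal and take one Blahut-Arimoto step from the result. The new state is the exponential of a block diagonal matrix, so it lies in $\mathcal V$ by construction. The scalar inequality $(\tau^s)_{jj}\leq(\tau_{jj})^s$ shows that its objective value is no larger.

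\paragraph{Related work}
The reduction has since been used in interior-point~\cite{HSF2} and alternating minimization~\cite{Chen} algorithms, but we know of no published proof other than that of~\cite{HSF}. The elements of $\mathcal V$ are known as conjugate local diagonal unitary invariant matrices~\cite{JM,SN}, and the formula for the group average in~\cite[Proposition 2.3]{SN} can replace the character computation. This gives the simplest proof that we can assemble from the literature, and it still rests on joint convexity. The maximally mixed input was solved for a qubit in~\cite{WDHW}, and for every dimension in~\cite[Theorem 4.16]{HSF} using a moment formula for Haar unitaries~\cite{DE}.

Two ingredients of our proof are borrowed. The exponential form of the new state, with a multiplier that enforces the marginal constraint, comes from Blahut's algorithm~\cite{Blahut} and its quantum versions~\cite{Hayashi,HSF,Chen}. Expanding a Lie product into nonnegative terms is a standard device, which Katsnelson~\cite{Kats} used for the rank-one case of the Bessis-Moussa-Villani conjecture. We have not seen the two combined to prove the reduction.

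\paragraph{Contributions}
We give new proofs of two known results.
\begin{itemize}
\item Theorem~\ref{thm:main} is~\cite[Theorem 4.13]{HSF} at full strength: it covers every finite $n$, every input state (singular or not), and every $\kappa\geq0$. The proof uses one short lemma and three textbook facts, which we prove in a few lines each.
\item Theorem~\ref{thm:uniform} obtains the solution for the maximally mixed input~\cite[Corollary 4.15 and Theorem 4.16]{HSF} from the same lemma, with no integration over the unitary group.
\end{itemize}
The convergence analysis of mirror descent in~\cite[Section 5]{HSF} is independent of these results, and we do not revisit it.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and proves the three facts. Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:symm} proves the two theorems and compares the argument with averaging. Section~\ref{sec:conc} discusses the scope of the method.

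\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All spaces are finite-dimensional, logarithms are natural, and $0\log0=0$. For Hermitian matrices we write $\inp XY=\tr[XY]$. A state is a positive semidefinite matrix of trace one. The entropy is $S(\sigma)=-\tr[\sigma\log\sigma]$, and the relative entropy with respect to $X\succ0$ is
\[
  S(\sigma\|X)=-S(\sigma)-\inp{\log X}{\sigma}.
\]
The partial traces on $BR=B\otimes R$ are $\tr_B$ and $\tr_R$, and we abbreviate $\sigma_B=\tr_R(\sigma)$. Matrix entries, and the word ``diagonal'', always refer to the orthonormal bases $\{v_i\}$ and $\{v_i\otimes v_j\}$.

\subsection{Matrix analysis}
The following statements are classical.

\begin{fact}\label{fact}
Let $X$ and $Y$ be Hermitian, and let $\sigma$ be a state.
\begin{enumerate}
\item[(i)] (Klein's inequality) If $X\succ0$ and $\tr X\leq1$, then $S(\sigma\|X)\geq0$.
\item[(ii)] (Lie product formula) $e^{X+Y}=\lim_{N\to\infty}(e^{X/N}e^{Y/N})^N$.
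\item[(iii)] The derivative of $t\mapsto\tr e^{X+tY}$ at $t=0$ is $\tr[Ye^X]$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), take spectral decompositions $\sigma=\sum_ap_ax_ax_a^\dag$ and $X=\sum_bq_by_by_b^\dag$. Then
\[
  S(\sigma\|X)=\sum_{a,b}|x_a^\dag y_b|^2\,p_a\log\frac{p_a}{q_b}\geq\sum_{a,b}|x_a^\dag y_b|^2(p_a-q_b)=1-\tr X.
\]
For (ii), the matrices $e^{X/N}e^{Y/N}$ and $e^{(X+Y)/N}$ differ by $O(N^{-2})$ and have norm at most $e^{(\|X\|+\|Y\|)/N}$, so their $N$-th powers differ by $O(N^{-1})$. For (iii), differentiate the exponential series and use cyclicity of the trace.
\end{proof}

\section{Problem definition}\label{sec:problem}

Let $\rho$ and $\psi$ be as in the introduction, with $B=R=\mathbb C^n$. Write $P=\psi\psi^\dag$, so that $\Delta=\I-P$, and let
\[
  \mathcal C=\{\sigma\succeq0:\tr_B(\sigma)=\rho\}.
\]
This is a compact convex set of states. On it, the mutual information is
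\[
  I(\sigma)=S(\sigma\|\sigma_B\otimes\rho)=S(\sigma_B)+S(\rho)-S(\sigma),
\]
where the last expression also covers singular marginals. The rate-distortion function $R_q(D)$ is the least value of $I(\sigma)$ subject to $\inp\Delta\sigma\leq D$, where $\sigma=(\mathcal N\otimes\mathrm{id})(P)$ and $\mathcal N$ ranges over quantum channels. Every such $\sigma$ belongs to $\mathcal C$.

\begin{rem}\label{rem:support}
Order the eigenvalues so that $\lambda_1,\ldots,\lambda_r$ are the nonzero ones. If $j>r$ and $\sigma\in\mathcal C$, then $\inp{\I\otimes v_jv_j^\dag}{\sigma}=0$, so $\sigma$ vanishes on $B\otimes v_j$. From now on we therefore take $R=\operatorname{span}\{v_1,\ldots,v_r\}$, on which $\rho\succ0$, and keep only the elements of $\mathcal V$ supported on $BR$.
\end{rem}

\subsection{Problem reformulation}
After dropping the constant $S(\rho)+\kappa$, problem~\eqref{qrd} asks us to minimize over $\mathcal C$ the continuous function
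\begin{equation}\label{f}
  f(\sigma)=S(\sigma_B)-S(\sigma)-\kappa\inp P\sigma.
\end{equation}

By~\eqref{V}, the space $\mathcal V$ consists of the Hermitian matrices that are block diagonal with one block on $\operatorname{span}\{v_j\otimes v_j:j\leq r\}$ and a $1\times1$ block on each remaining basis vector of $BR$. Hence $\mathcal V$ contains $P$ and all real diagonal matrices, and it is closed under the exponential. We also see from~\eqref{V} that both partial traces of an element of $\mathcal V$ are diagonal.

\section{Symmetry reduction}\label{sec:symm}

\subsection{A rank-one comparison}
Fix $\kappa\geq0$. For $\omega\succ0$ on $BR$, define
\[
  G(\omega)=\exp(\log\omega+\kappa P).
\]
The next lemma controls the trace of $G(\omega)$ by scalar data.

\begin{lem}\label{lem}
Let $\omega,\hat\omega\succ0$ have equal traces, and suppose that $\psi^\dag\omega^s\psi\leq\psi^\dag\hat\omega^s\psi$ for all $s\in(0,1]$. Then
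\[
  \tr\omega\leq\tr G(\omega)\leq\tr G(\hat\omega).
\]
\end{lem}
\begin{proof}
Since $P$ is a projector, $e^{\kappa P/N}=\I+c\,\psi\psi^\dag$ with $c=e^{\kappa/N}-1\geq0$. Expand the Lie product according to the positions $a_1<\cdots<a_k$ at which $c\,\psi\psi^\dag$ is chosen. With $a_{k+1}=a_1+N$, cyclicity of the trace gives
\[
  \tr\bigl[(\omega^{1/N}e^{\kappa P/N})^N\bigr]
  =\tr\omega+\sum_{k=1}^N c^k\sum_{1\leq a_1<\cdots<a_k\leq N}\ \prod_{l=1}^k\psi^\dag\omega^{(a_{l+1}-a_l)/N}\psi .
\]
Every exponent on the right lies in $(0,1]$. Each factor is therefore positive and does not decrease when $\omega$ is replaced by $\hat\omega$. Let $N\to\infty$ and use Fact~\ref{fact}(ii).
\end{proof}

\subsection{Entanglement fidelity distortion}
We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 4.13]{HSF}}]\label{thm:main}
Let $\rho=\sum_{i=1}^n\lambda_iv_iv_i^\dag$ be a spectral decomposition of any state, let $\Delta=\I-\psi\psi^\dag$ with $\psi=\sum_i\sqrt{\lambda_i}\,v_i\otimes v_i$, and let $\kappa\geq0$. Then~\eqref{qrd} has a solution in the subspace~\eqref{V}.
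\end{thm}
\begin{proof}
The states $\sigma\in\mathcal C$ with $\sigma_B\succ0$ are dense in $\mathcal C$, as we see by mixing with $(\I/n)\otimes\rho$. Since $f$ is continuous and $\mathcal C\cap\mathcal V$ is compact, it suffices to find, for each such $\sigma$, a state $\hat\sigma\in\mathcal C\cap\mathcal V$ with $f(\hat\sigma)\leq f(\sigma)$.

Let $\tau=\sigma_B$, and let $\hat\tau\succ0$ be its diagonal part. For $s\in(0,1]$, concavity of $x\mapsto x^s$ gives $(\tau^s)_{jj}\leq(\tau_{jj})^s$, because $\tau_{jj}$ is a weighted mean of the eigenvalues of $\tau$ and $(\tau^s)_{jj}$ is the same mean of their $s$-th powers. Thus, for every real $H=\diag(h_1,\ldots,h_r)$,
\[
  \psi^\dag(\tau\otimes e^H)^s\psi=\sum_j\lambda_je^{sh_j}(\tau^s)_{jj}
  \leq\sum_j\lambda_je^{sh_j}(\tau_{jj})^s=\psi^\dag(\hat\tau\otimes e^H)^s\psi,
\]
and Lemma~\ref{lem} yields
\begin{equation}\label{key}
  \sum_je^{h_j}\leq\tr G(\tau\otimes e^H)\leq\tr G(\hat\tau\otimes e^H).
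\end{equation}

Now choose the diagonal matrix $H$ to minimize $\tr G(\hat\tau\otimes e^H)-\inp H\rho$. A minimizer exists because, by~\eqref{key}, this function is at least $\sum_j(e^{h_j}-\lambda_jh_j)$, which tends to infinity with $\|H\|$ since every $\lambda_j>0$. Put
\begin{equation}\label{hat}
  \hat\sigma=G(\hat\tau\otimes e^H)=\exp\bigl(\log(\hat\tau)\otimes\I+\I\otimes H+\kappa P\bigr).
\end{equation}
The exponent lies in $\mathcal V$, so $\hat\sigma\in\mathcal V$ and $\tr_B(\hat\sigma)$ is diagonal. By Fact~\ref{fact}(iii), stationarity in $h_j$ says that $(\tr_B\hat\sigma)_{jj}=\lambda_j$. Hence $\hat\sigma\in\mathcal C$.

In particular $\tr\hat\sigma=1$, so~\eqref{key} gives $\tr G(\tau\otimes e^H)\leq1$. Substituting the logarithms of $\hat\sigma$ and $G(\tau\otimes e^H)$, and using $\tr_B(\hat\sigma)=\tr_B(\sigma)=\rho$, we obtain
\[
  f(\hat\sigma)=\inp H\rho-S(\hat\sigma_B\|\hat\tau)
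  \qquad\text{and}\qquad
  f(\sigma)=\inp H\rho+S\bigl(\sigma\,\big\|\,G(\tau\otimes e^H)\bigr).
\]
Both relative entropies are nonnegative by Fact~\ref{fact}(i). Therefore $f(\hat\sigma)\leq f(\sigma)$.
\end{proof}

\subsection{Uniform input state}
When $\rho=\I/n$, we can compare directly with the maximally mixed output, and no multiplier $H$ is needed.

\begin{thm}[{\cite[Corollary 4.15 and Theorem 4.16]{HSF}}]\label{thm:uniform}
Let $n\geq2$, $\rho=\I/n$ and $\Delta=\I-P$. For every $\kappa\geq0$, problem~\eqref{qrd} is solved by
\[
  \sigma_\kappa=\frac{\I+(e^\kappa-1)P}{e^\kappa+n^2-1}.
\]
For $0\leq D\leq1-n^{-2}$,
\begin{equation}\label{rate}
  R_q(D)=\log(n^2)+(1-D)\log(1-D)+D\log\frac{D}{n^2-1},
\end{equation}
and this rate is attained by the depolarizing channel
\[
  \mathcal N_p(X)=(1-p)X+p\tr[X]\,\frac{\I}{n},\qquad p=\frac{n^2D}{n^2-1}.
\]
For $D\geq1-n^{-2}$, we have $R_q(D)=0$.
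\end{thm}
\begin{proof}
Let $\sigma\in\mathcal C$ with $\sigma_B\succ0$, and put $\omega=\sigma_B\otimes\I/n$ and $\hat\omega=\I/n^2$. For $s\in(0,1]$, concavity of $x\mapsto x^s$ gives
\[
  \psi^\dag\omega^s\psi=n^{-s}\cdot\tfrac1n\tr[\sigma_B^s]\leq n^{-2s}=\psi^\dag\hat\omega^s\psi .
\]
With $z=\tr G(\hat\omega)$, Lemma~\ref{lem} and Fact~\ref{fact}(i) give
\[
  I(\sigma)-\kappa\inp P\sigma+\log z=S(\sigma\|G(\omega)/z)\geq0 .
\]
By continuity, the left side is nonnegative on all of $\mathcal C$. It vanishes at $\sigma_\kappa=G(\hat\omega)/z$, whose two marginals equal $\I/n$. Thus $\sigma_\kappa$ solves~\eqref{qrd}.

For $0<D\leq1-n^{-2}$, choose $\kappa\geq0$ with $D=(n^2-1)/(e^\kappa+n^2-1)$. Then $\inp\Delta{\sigma_\kappa}=D$, so every $\sigma\in\mathcal C$ with $\inp\Delta\sigma\leq D$ has $I(\sigma)\geq I(\sigma_\kappa)$. Moreover,
\[
  \sigma_\kappa=(1-p)P+p\,\I/n^2=(\mathcal N_p\otimes\mathrm{id})(P).
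\]
Its eigenvalues are $1-D$ and $n^2-1$ copies of $D/(n^2-1)$, which proves~\eqref{rate}. If $D=0$, the only admissible state is $P$, which is produced by $\mathcal N_0$ and has $I(P)=\log(n^2)$. If $D\geq1-n^{-2}$, then $\mathcal N_1$ is admissible. It produces $\sigma_0=\I/n^2$, which has $I(\sigma_0)=0$ and minimizes $I$ on $\mathcal C$.
\end{proof}

\begin{rem}
The channel is printed in~\cite[Theorem 4.16]{HSF} with $D/(n^2-1)$ as the coefficient of $\I$. That is the coefficient in the joint state $\sigma_\kappa$. For the channel, trace preservation requires $nD/(n^2-1)$, as above.
\end{rem}

\subsection{Comparison with averaging}\label{sec:avg}
To show exactly what has been removed, we record the averaging proof in the shortest form we know. It assumes the data processing inequality $S(\mathcal E(\sigma)\|\mathcal E(\omega))\leq S(\sigma\|\omega)$ for states $\sigma,\omega$ and channels $\mathcal E$~\cite{Lindblad}, which is equivalent to joint convexity.

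Let $\mathcal E$ be the pinching channel that erases all entries outside the blocks of $\mathcal V$. This is the group average, by~\cite[Proposition 2.3]{SN}, although the group plays no further role. For $\sigma\in\mathcal C$ with $\sigma_B=\tau$, the state $\mathcal E(\sigma)$ has the same distortion as $\sigma$, and its marginals are $\hat\tau$ and $\rho$. Also $\mathcal E(\tau\otimes\rho)=\hat\tau\otimes\rho$, since $\tau_{jk}\rho_{jk}=0$ for $j\neq k$. Hence
\[
  I(\mathcal E(\sigma))=S(\mathcal E(\sigma)\|\mathcal E(\tau\otimes\rho))\leq S(\sigma\|\tau\otimes\rho)=I(\sigma),
\]
and Theorem~\ref{thm:main} follows.

For a reader who takes data processing as given, this is the quicker route, but all of its analytic content lies in the quoted theorem. Likewise, the second inequality in~\eqref{key} can be obtained by averaging from Lieb's theorem that $\omega\mapsto\tr\exp(K+\log\omega)$ is concave for Hermitian $K$~\cite{Lieb}. Our proof replaces these theorems by the single expansion in Lemma~\ref{lem}.

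\section{Concluding remarks}\label{sec:conc}
We have derived the reduction of~\eqref{qrd} to $\mathcal V$, and its solution for the maximally mixed input, from concavity of a scalar power. No representation theory or operator convexity enters, and the proofs never use the fact that~\eqref{qrd} is a convex problem.

The method is specific to entanglement fidelity, because Lemma~\ref{lem} needs the perturbation $\kappa P$ to be positive semidefinite and of rank at most one. For the other distortion matrices in~\cite[Section 4.4]{HSF}, averaging remains the natural tool.

\end{document}
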